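# Does Exact Backpropagation Need a Control Signal?

Claude

*Autonomous unpublished manuscript*

# — Predictive Coding Networks Reproduce It If and Only If Their Layers Take Turns

## Abstract

Song et al. (2020) proved that a predictive coding network (PCN) makes exactly the weight updates of backpropagation (BP), provided that (1) its activities start at the forward pass, (2) each synapse is plastic at a single moment, counted from the arrival of the label, and (3) the integration step is 1. We remove the first two conditions without changing the energy, the inference rule, or the plasticity rule. It suffices that adjacent layers take turns in applying these rules, and that each label is read once. From arbitrary initial activities, the network then follows the whole trajectory of online BP on a stream of data, with no reset and no signal telling synapses when to learn. One bit per layer enforces the turns without a clock, and one identity vertex per edge extends the result to every computational graph. We also prove the converse: among all data-independent schedules, with arbitrary real step sizes, only the alternating ones with unit steps are exact. Finally, on layered networks, alternation costs just one step per datapoint more than the fastest externally controlled version of the same dynamics.

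## 1 Introduction

Predictive coding networks (PCNs) learn by minimizing a sum of local prediction errors. Their learning algorithm, inference learning (IL), approximates backpropagation (BP) in a suitable limit [1]. Song et al. [2] obtained an exact equivalence with zero-divergent IL (Z-IL), and Salvatori et al. [3] extended it to computational graphs.

Three gaps remain. (1) Z-IL needs the activities to equal the forward pass before each datapoint, although its own dynamics need not bring them there. Removing this requirement, or meeting it autonomously, is left open in [2, Section 4]. (2) Plasticity must be switched on at a prescribed delay after the label. The autonomous variant Fa-Z-IL detects this moment locally, but its agreement with BP is only empirical [2]. (3) The evidence in [2] that the conditions are needed comes from ablation experiments.

We close these gaps for the original equations of IL by changing the order in which they are applied. Our contributions are the following.

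- We introduce *alternating IL (Alt-IL)*, in which a layer applies both the inference rule and the plasticity rule every time it acts. From any initial activities, Alt-IL reproduces every iterate of online BP (Theorems 3.1 and 3.2).
- We give a local protocol under which this holds for every fair asynchronous execution, and we determine the computational graphs on which alternation is possible (Theorem 4.1).
- We prove that our conditions are necessary as well as sufficient (Theorem 5.1).
- For depth $L$ and $B$ datapoints, Alt-IL takes $2LB+L+1$ steps. We prove that the optimum under external control of the same dynamics is exactly $(2L-1)B+1$ (Theorem 5.2).

Section 2 fixes the notation. Section 3 presents Alt-IL, Section 4 makes it autonomous, and Section 5 treats necessity and running time. Sections 6 and 7 discuss earlier work and conclude. All proofs are in the supplementary material.

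## 2 Preliminaries

A *computational graph* $G$ is a finite directed acyclic graph with one source, $\mathrm{in}$, and one sink, $\mathrm{out}\ne\mathrm{in}$. Edges point in the direction of prediction. We write $P(c)$ for the parents of $c$, $C(v)$ for the children of $v$, and $L$ for the length of a longest path.

Each edge $v\to c$ has its own, possibly empty, weight vector $\theta_{vc}$. Each vertex $c\neq\mathrm{in}$ has a differentiable vector-valued function $g_c(x,\theta)$ that depends only on $(x_v,\theta_{vc})_{v\in P(c)}$. The *layered networks* of [2] are the paths $L\to\dots\to0$ with $g_l=\theta_{l+1}f(x_{l+1})$, where $f$ is the activation function. The learning rate is $\alpha>0$.

### 2.1 ANNs trained with BP

**Prediction:** An artificial neural network (ANN) on $G$ computes the *forward pass*
$$y_{\mathrm{in}}=s^{\mathrm{in}},\qquad y_c=g_c(y,\theta).\tag{1}$$

**Learning:** For a datapoint $s=(s^{\mathrm{in}},s^{\mathrm{out}})$, BP takes a gradient step on $\frac12\|s^{\mathrm{out}}-y_{\mathrm{out}}\|^2$. With all derivatives taken at $(y,\theta)$,
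$$\delta_{\mathrm{out}}=s^{\mathrm{out}}-y_{\mathrm{out}},\qquad \delta_v=\sum_{c\in C(v)}\Big(\frac{\partial g_c}{\partial x_v}\Big)^{\!\top}\delta_c,\tag{2}$$
$$\Delta\theta_{vc}=\alpha\Big(\frac{\partial g_c}{\partial\theta_{vc}}\Big)^{\!\top}\delta_c.\tag{3}$$
We denote the updated weights by $\mathrm{BP}_s(\theta)$.

### 2.2 PCNs trained with IL

A PCN on $G$ has activities $x_v$, prediction errors $\varepsilon_c=x_c-g_c(x,\theta)$, and energy $F=\frac12\sum_{c\ne\mathrm{in}}\|\varepsilon_c\|^2$. Inference and plasticity are gradient steps on $F$. With integration step $\gamma$ and derivatives taken at $(x,\theta)$,
$$\Delta x_v=\gamma\Big(-\varepsilon_v+\sum_{c\in C(v)}\Big(\frac{\partial g_c}{\partial x_v}\Big)^{\!\top}\varepsilon_c\Big),\tag{4}$$
$$\Delta\theta_{vc}=\alpha\Big(\frac{\partial g_c}{\partial\theta_{vc}}\Big)^{\!\top}\varepsilon_c.\tag{5}$$

In Z-IL, the input and output are clamped to $s$, and all hidden layers apply Eq. (4) simultaneously. Theorems 3.1 and 3.2 of [2] state that $\varepsilon_l=\delta_l$ at time $t=l$, and that the weight updates are those of BP, under these conditions:

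- **C1:** At $t=0$, all hidden activities equal the forward pass.
- **C2:** The weights $\theta_{l+1}$ are updated at $t=l$ only.
- **C3:** $\gamma=1$.

Under C3, simultaneous inference cannot be relied on to establish C1. Take $L=2$, scalar layers, $f(x)=x$, unit weights, and a free output. Eq. (4) maps $(\varepsilon_0,\varepsilon_1)$ to $(\varepsilon_1-\varepsilon_0,\varepsilon_0)$. If the network is at rest and its input drops by 1, the errors run through $(0,1),(1,0),(-1,1),(2,-1),(-3,2),\dots$ and grow like the Fibonacci numbers.

## 3 Alternating IL with Zero Divergence from BP

We first describe how a PCN runs when no control signal is tied to the data. We then state three conditions on such a run, followed by the two equivalence theorems.

**Temporal training dynamics.** A *schedule* is a family of real numbers $\gamma_{v,t}$, for all vertices $v$ and steps $t=0,1,\dots$. Vertex $v$ *acts* at step $t$ if $\gamma_{v,t}\ne0$, and every vertex must act infinitely often.

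An acting vertex $v$ applies Eq. (4) to $x_v$, with $\gamma=\gamma_{v,t}$, and applies Eq. (5) to all its outgoing weights. Both are evaluated on the state at the start of the step. The data enter through two exceptions to Eq. (4):

- The acting input vertex copies the current input. Its step size is irrelevant, and we take it to be 1.
- The acting output vertex copies a label if it receives one in that action.

Let $t_v^k$ be the step of the $k$-th action of $v$, for $k\ge1$. The $k$-th actions of all vertices form *cycle* $k$. Different cycles may overlap in time. Table 1 gives the notation for cycles.

Table 1: Notation for cycles.

| Symbol | Meaning |
|---|---|
| $x_v^k$, $\theta_{vc}^k$ | activity and outgoing weights of $v$ after its $k$-th action |
| $x^k$, $\theta^k$ | the collections of these values over all $v$ |
| $x^0$, $\theta^0$ | initial activities and weights |
| $e_c^k$ | the value of $\varepsilon_c$ immediately after the $k$-th action of $c$ |

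**Alternating IL.** Alt-IL is IL under any schedule with the following properties.

**A1:** Neighbors take turns, the child first: $t_c^k<t_v^k<t_c^{k+1}$ for every edge $v\to c$ and every $k$.

**A2:** Vertices with a common child act at the same steps. This is vacuous for layered networks.

**A3:** Every nonzero $\gamma_{v,t}$ equals 1.

For example, in a layered network, layer $l$ may act at the steps $l,l+2,l+4,\dots$. We call this the *even–odd schedule*. Unlike C1 and C2, the conditions A1 to A3 mention neither the state of the network nor the arrival time of a label.

An input needs time to reach the output. We say that $s$ is *presented in cycle* $k>L$ if

- the input vertex copies $s^{\mathrm{in}}$ in the cycles $k-L,\dots,k-1$, and
- the output vertex receives no label in the cycles $k-L+1,\dots,k-1$, and receives $s^{\mathrm{out}}$ in cycle $k$.

Outside such presentations, the inputs may vary arbitrarily. The label is read only once, as it effectively is in Z-IL, whose updates depend only on the value of the output at $t=0$.

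The first theorem identifies the errors in both unlabeled and labeled cycles.

**Theorem 3.1.** *Let a PCN run under A1 to A3 from arbitrary initial activities, and let $c\ne\mathrm{in}$. If no label is received in cycle $k$, then $e_c^k=0$. If $s$ is presented in cycle $k$, then $e_c^k$ equals the error term $\delta_c$ of BP on $s$ at the weights $\theta^{k-1}$.*

The second theorem accounts for every weight change that the network makes.

**Theorem 3.2.** *Under the same assumptions, $\theta^k=\theta^{k-1}$ if no label is received in cycle $k$, and $\theta^k=\mathrm{BP}_s(\theta^{k-1})$ if $s$ is presented in cycle $k$. Hence, if $s_1,s_2,\dots$ are presented in cycles $k_1<k_2<\cdots$ and no other labels are received, then*
$$\theta^k=\mathrm{BP}_{s_m}\circ\dots\circ\mathrm{BP}_{s_1}(\theta^0)\qquad\text{for }k_m\le k<k_{m+1}.$$

The reason is that a unit step replaces the error of a vertex by the feedback that it receives. Errors caused by the initial state, a new input, or a changed weight are therefore erased before the parents next act. Only errors that originate in a label are ever read by a synapse, so plasticity needs no further gate.

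Under the even–odd schedule, a label copied at step $\tau$ gives $\varepsilon_l=\delta_l$ at the start of step $\tau+1+l$, and $\theta_{l+1}$ changes in that step. Thus, the initial state and the timing assumed in C1 and C2 are now consequences of the dynamics.

## 4 Alt-IL with Full Autonomy

Alternation does not require a clock. Partition the vertices into *groups*, the classes of the equivalence relation generated by having a common child. Call $G$ *orderly* if contracting each group to a point leaves no directed cycle and no loop. In a layered network, the groups are the single layers. More generally, every levelled graph, in which each edge descends by exactly one level, is orderly, because each group lies within a level.

Algorithm 1 gives each vertex $c\ne\mathrm{in}$ one bit $b_c$, which records whether its error is waiting to be read. A group is *enabled* if the bits of its members are 0 and the bits of their children are 1. An execution is *fair* if no group stays enabled forever without acting.

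---
**Algorithm 1** Learning from a stream with self-timed Alt-IL

**Require:** all bits $b_c$ are 0; the activities are arbitrary.

1. At each step, any set of enabled groups acts.
2. Each member of an acting group updates its activity by Eq. (4) with $\gamma=1$, or copies the input or a waiting label. It updates its outgoing weights by Eq. (5).
3. The group sets the bits of its members to 1 and the bits of their children to 0.

---

**Theorem 4.1.** *(a) On an orderly graph, every fair execution of Algorithm 1 satisfies A1 to A3, and hence the conclusions of Theorems 3.1 and 3.2. (b) No other graph has a schedule satisfying A1 and A2. (c) Inserting one identity vertex into each edge turns any computational graph into an orderly one with the same function and the same BP updates.*

The groups may therefore run at unknown and varying speeds. In (c), the only vertices that must act together are the identity vertices feeding the same vertex. If hidden neurons are taken as separate vertices, they need not even be synchronized within a layer. Table 2 compares the models.

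Table 2: Comparison of the models.

| | Provably equal to BP | Dispenses with C1 | No gate to select the moment of learning |
|---|---|---|---|
| Z-IL [2, 3] | ✓ | ✗ | ✗ |
| Fa-Z-IL [2] | ✗ | ✗ | ✗ (local detector) |
| Incremental PC [4] | ✗ | ✓ | ✓ |
| Alt-IL | ✓ | ✓ | ✓ |

## 5 Ablations and Running Time

We now ask whether any of A1 to A3 can be weakened, and how much time is lost by giving up external control.

### 5.1 Necessity of the conditions

A *scalar linear network* on $G$ has scalar activities and $g_c=\sum_{v\in P(c)}\theta_{vc}x_v$. We consider two minimal requirements for zero divergence from BP.

**Z1:** From any initial activities, no weight changes before a label has been received.

**Z2:** Suppose that the activities start at the forward pass of $s^{\mathrm{in}}$, the input stays constant, and the only label is $s^{\mathrm{out}}$, received at any one action of the output. Then the weights equal $\mathrm{BP}_s(\theta^0)$ from some step on.

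**Theorem 5.1.** *Fix a computational graph, a learning rate, and a schedule. Then Z1 and Z2 hold for all scalar linear networks on the graph if and only if the schedule satisfies A1 to A3.*

Thus, exactness on single datapoints in scalar linear networks already forces exactness on streams in all differentiable networks. The theorem also shows that C3, unlike C1 and C2, cannot be dropped in this setting, and that no choice of step sizes makes simultaneous updates exact.

### 5.2 Optimal running time

Under the even–odd schedule, $B$ datapoints can be presented in the cycles $L+1,2L+1,\dots,BL+1$. The last update occurs at step $2LB+L$, so Alt-IL takes $2LB+L+1$ steps.

For comparison, let an external controller weight every term of the dynamics separately. A *controlled procedure* on a layered network starts from zero activities and, in each step, applies
$$x_l\leftarrow a\,x_l+b\,\theta_{l+1}f(x_{l+1})+c\,f'(x_l)\odot\theta_l^\top\varepsilon_{l-1}\qquad(0\le l<L),\tag{6}$$
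$$\theta_l\leftarrow\theta_l+\alpha\,d\,\varepsilon_{l-1}f(x_l)^\top\qquad(1\le l\le L).\tag{7}$$
Here $a,b,c,d$ are arbitrary real numbers that depend on $l$ and $t$, and the last term of Eq. (6) is absent for $l=0$. In each step, the input layer keeps its value or copies any of the $B$ inputs. The output layer may copy any of the $B$ labels instead of applying Eq. (6).

These choices are fixed independently of $f$, $\alpha$, the weights, and the data values. The procedure is *exact* if its final weights are always $\mathrm{BP}_{s_B}\circ\dots\circ\mathrm{BP}_{s_1}(\theta^0)$.

**Theorem 5.2.** *For $L\ge2$, the fastest exact controlled procedure takes $(2L-1)B+1$ steps. The lower bound holds even if exactness is required only for scalar layers and polynomial $f$.*

Autonomy therefore costs one step per datapoint, plus $L$ steps once.

## 6 Related Work

The closest results are those on Z-IL [2, 3]. The observation that the front of the error wave carries the exact BP error is due to Song et al. [2], and the labeled case of our Theorem 3.1 follows their induction. What is new here is that alternation removes every other error that a synapse could read, and supplies the forward pass. Identity vertices were introduced in [3], where an edge is padded according to the number of levels it skips. Theorem 4.1 uses one per edge, at the price that successive cycles may be more than two steps apart.

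A second line of work reaches BP by changing the model or taking a limit. The fixed prediction assumption freezes predictions and derivatives at a stored forward pass [5, 6]. Augmented Lagrangian predictive coding adds dual variables and matches BP at equilibrium [7]. Further correspondences hold in limits of width and depth [8]. Outside PCNs, BP has been derived from relaxation on a doubled state space [9] and from waves traveling in opposite directions [10]. To our knowledge, no earlier exactness theorem for Eqs. (4) and (5) on the original layered networks dispenses with both C1 and C2.

The ingredients of Alt-IL have appeared separately. Incremental predictive coding [4] updates all activities and weights at every step; by Theorem 5.1, this is not exact. Sequential inference [11] updates the layers from the output to the input, which is the order within one of our cycles. Even–odd updates are used to accelerate Hopfield networks [12]. Algorithm 1 is an instance of scheduling by edge reversal [13]. Replacing function values by indeterminates, as we do for Theorem 5.2, follows the style of lower bounds for generic algorithms [14].

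## 7 Summary and Outlook

The original equations of predictive coding, run on a data-independent schedule, have zero divergence from BP exactly when neighbors take turns with unit steps and parents of a common child act together. Such a network needs no initialization of its activities and no plasticity signal, and on layered networks it learns at essentially the best rate that external control allows.

Some restrictions remain. As in [2], time is discrete and feedback uses the transposed forward weights. Each label must be read once rather than held, and weights on different edges must not be tied. Theorem 5.1 concerns equality after finitely many steps; we have not determined whether other schedules reach the BP update in the limit.

## Broader Impact

This work is theoretical. It shows which coordination a PCN needs in order to implement BP exactly, which may inform the design of clockless learning hardware. It does not show that cortical circuits have this coordination.

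## A Supplementary Material

### A.1 Proof of Theorems 3.1 and 3.2

Call a vertex $c\ne\mathrm{in}$ *regular* if its nonzero step sizes are 1, its parents act at the same steps, and A1 holds on all edges into $c$. Then A1 to A3 say exactly that all vertices other than the input are regular. The two lemmas used below follow the proofs of the theorems.

*Proof of Theorem 3.1.* The unlabeled case is Lemma A.2(i). Let $s$ be presented in cycle $k$, and let $y$ be its forward pass at $\theta^{k-1}$. By Lemma A.2(ii),
$$x_v^{k-1}=y_v\qquad\text{for all }v\ne\mathrm{out}.\tag{8}$$
We use induction in reverse topological order.

*Base case:* By Lemma A.1(ii) and Eq. (8), $e^k_{\mathrm{out}}=s^{\mathrm{out}}-y_{\mathrm{out}}=\delta_{\mathrm{out}}$.

*Induction step:* Suppose that $e_d^k=\delta_d$ for all $d\in C(c)$. By Eq. (8), the derivatives in Lemma A.1(iii) are those in Eq. (2). Hence $e_c^k=\delta_c$. ∎

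*Proof of Theorem 3.2.* Insert Theorem 3.1 into the weight update of Lemma A.1(i). In an unlabeled cycle, the update is zero. If $s$ is presented, Eq. (8) turns the update into Eq. (3). Induction on $k$ gives the last statement. ∎

Both proofs use the presentation of $s$ only through Eq. (8) and the receipt of $s^{\mathrm{out}}$ in cycle $k$.

**Lemma A.1.** *Let $c$ be regular and $k\ge1$. Evaluate all functions and derivatives at $(x^{k-1},\theta^{k-1})$.*

*(i) In their $k$-th action, the parents $v$ of $c$ read $\varepsilon_c=e_c^k$, and*
$$x_c^k=g_c+e_c^k,\qquad \theta_{vc}^k=\theta_{vc}^{k-1}+\alpha(\partial g_c/\partial\theta_{vc})^\top e_c^k.$$

*(ii) If $c=\mathrm{out}$, then $e_c^k=s^{\mathrm{out}}-g_c$ when $s^{\mathrm{out}}$ is received in cycle $k$, and $e_c^k=0$ when no label is received.*

*(iii) If $c\ne\mathrm{out}$ and its children are regular, then $e_c^k=\sum_{d\in C(c)}(\partial g_d/\partial x_c)^\top e_d^k$.*

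*Proof.* Let $p$ be the common step of the parents' $k$-th action. Their first $k-1$ actions precede $t_c^k$, and $t_c^k<p<t_c^{k+1}$. So the arguments of $g_c$ are $(x^{k-1},\theta^{k-1})$ from the start of step $t_c^k$ to the start of step $p$. Also, $x_c=x_c^k$ from the end of step $t_c^k$ to the start of step $p$. Together with Eq. (5), this gives (i).

With $\gamma=1$, Eq. (4) sets $x_c$ to $g_c$ plus the sum over the children. By (i), $e_c^k$ equals that sum. For the output, the sum is empty, and a received label sets $x_c^k=s^{\mathrm{out}}$ instead. This gives (ii). For (iii), apply the first paragraph to each child $d$: at step $t_c^k$, we have $\varepsilon_d=e_d^k$, and the arguments of $g_d$ are $(x^{k-1},\theta^{k-1})$. ∎

**Lemma A.2.** *Assume A1 to A3.*

*(i) If cycle $k$ has no label, then $\theta^k=\theta^{k-1}$, and all $c\ne\mathrm{in}$ satisfy $e_c^k=0$ and $x_c^k=g_c(x^{k-1},\theta^{k-1})$.*

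*(ii) If $s$ is presented in cycle $k$, then Eq. (8) holds.*

*Proof.* For (i), Lemma A.1(ii) and (iii) give $e_c^k=0$ in reverse topological order. The rest is Lemma A.1(i).

For (ii), part (i) gives $\theta^{k-L}=\dots=\theta^{k-1}$. Let $h(v)$ be the length of a longest path from the input to $v$. We show by induction on $h(v)$ that
$$x_v^j=y_v\qquad\text{for }k-L+h(v)\le j\le k-1.$$
For the input, this is part of the definition of a presentation. For any other $v$ and such a $j$, cycle $j$ has no label. Each parent $u$ has $h(u)\le h(v)-1$, so $x_u^{j-1}=y_u$. By (i), $x_v^j=g_v(y,\theta^{k-1})=y_v$. Finally, $h(v)\le L-1$ for $v\ne\mathrm{out}$, so we may take $j=k-1$. ∎

### A.2 Proof of Theorem 4.1

*Proof.* (a) Let $n(\Gamma)$ count the actions of a group $\Gamma$ so far. Let $c\ne\mathrm{in}$ lie in $\Gamma$, and let its parents lie in $\Gamma'$. There are no loops, so $\Gamma\neq\Gamma'$. Only these two groups change $b_c$. The group $\Gamma$ needs $b_c=0$ and sets it to 1, whereas $\Gamma'$ needs $b_c=1$ and sets it to 0. Hence they never act together, they alternate starting with $\Gamma$, and
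$$b_c=n(\Gamma)-n(\Gamma').$$
This gives A1, provided that all groups act infinitely often. A2 and A3 hold by construction.

Among the groups with minimal $n$, acyclicity lets us choose one, $\Gamma$, none of whose child groups has minimal $n$. By the displayed identity, the bits of its children are 1 and its own bits are 0. So $\Gamma$ is enabled. Its neighboring groups are disabled until it acts, so it remains enabled, and by fairness it acts. Repeating this argument shows that $\min n$ tends to infinity.

(b) By A2, $t_v^1$ is constant on each group. By A1, it strictly decreases along each edge. So the contracted graph has no directed cycle and no loop.

(c) Replace each edge $v\to c$ by $v\to r\to c$, where $g_r=x_v$, and put $\theta_{vc}$ on the edge $r\to c$. The output is the same function of the input and weights, so the BP updates are unchanged. The groups are now the original vertices, as singletons, and the sets $R_c$ of new parents of each $c\ne\mathrm{in}$. The contracted edges have the form $\{v\}\to R_c\to\{c\}$ for edges $v\to c$ of $G$. There is no loop, and a directed cycle would give one in $G$. ∎

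### A.3 Proof of Theorem 5.1

*Proof.* Assume A1 to A3. Any action before the first label belongs to an unlabeled cycle, because the output acts first in each cycle. So Lemma A.2(i) gives Z1. In the situation of Z2, the same lemma keeps the activities at $y$ until the labeled cycle. Thus Eq. (8) holds for that cycle, which makes the BP update, and later cycles change no weight. This gives Z2.

Conversely, assume Z1 and Z2.

**Step 1: children act first.** Consider the run with all weights 0, all activities and inputs 1, and no label. By Z1, the weights stay 0. Suppose that $t_v^1\le t_c^1$ for an edge $v\to c$. At the start of step $t_v^1$, we have $x_v=\varepsilon_c=1$, so $\theta_{vc}$ changes by $\alpha$. This is a contradiction, and hence $t_c^1<t_v^1$.

We now prove in reverse topological order that each $c\ne\mathrm{in}$ is regular. Assume that all proper descendants of $c$ are regular. Fix any $k$, and put $\tau=t_c^k$.

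**Step 2: a test network.** Let $U$ be the set of proper ancestors of $c$. For each $u\in U\setminus\{\mathrm{in}\}$, choose one incoming edge and leave its weight as a free parameter. Put weight 1 on the edges of one path $\pi$ from $c$ to the output, and weight 0 on all remaining edges.

By varying $s^{\mathrm{in}}$ and the free weights, we can give $(y_u)_{u\in U}$ any positive values. Outside $U$, we have $y=0$. Run the experiment of Z2 with the label $\eta$ in cycle $k$. BP has $\delta_c=\eta$, so for each $v\in P(c)$, the weight $\theta_{vc}$ must eventually equal $\alpha\eta y_v$.

At each step, the state is a polynomial in $\eta$, $s^{\mathrm{in}}$, and the free weights. For each $T$, the parameters for which the weights are correct from step $T$ on thus form an algebraic set. By Z2, these countably many sets cover the parameter space. A proper algebraic set has measure zero, so one $T$ works for all parameters. We may therefore differentiate the required equalities in $\eta$.

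**Step 3: linearization.** Let a dot denote the derivative at $\eta=0$. For $\eta=0$, the run is constant and all errors vanish.

Suppose first that $c\ne\mathrm{out}$. The run is constant until the label arrives, so Lemma A.1(ii) gives $\dot e_{\mathrm{out}}^j=1$ for $j=k$, and 0 otherwise. For the other proper descendants $d$ of $c$, Lemma A.1(iii) gives $\dot e_d^j=\sum_{d'\in C(d)}\theta^0_{dd'}\dot e_{d'}^j$. Following $\pi$ and using Lemma A.1(i), we see that the feedback sum in the $j$-th action of $c$ has derivative 1 for $j=k$, and 0 otherwise.

Now let $c$ be arbitrary, and let $a_t$ be $\dot\varepsilon_c$ at the start of step $t$. The initial weights into $c$ are 0, so
$$\dot\varepsilon_c=\dot x_c-\sum_{v\in P(c)}\dot\theta_{vc}\,y_v.$$
An action of $v$ at step $t$ adds $\alpha y_va_t$ to $\dot\theta_{vc}$. An action of $c$ at a step $t\ne\tau$ adds $-\gamma_{c,t}a_t$ to $\dot x_c$. Put $q_v=\alpha y_v^2$ and
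$$m_t=1-\gamma_{c,t}-\sum_{v\in P(c)\text{ acting at }t}q_v.$$
Let $\kappa=\gamma_{c,\tau}$ if $c\ne\mathrm{out}$, and $\kappa=1$ if $c=\mathrm{out}$. Then $\kappa\ne0$, and
$$a_t=0\quad(t\le\tau),\qquad a_t=\kappa\prod_{\tau<r<t}m_r\quad(t>\tau).$$
By Step 2, for every $v\in P(c)$ and every $T'\ge T$,
$$\sum_{t<T',\ v\text{ acts at }t}a_t=1.\tag{9}$$
This holds for all positive $(q_v)_{v\in P(c)}$, so it is an identity of polynomials in these variables.

**Step 4: comparison of degrees.** Each parent acts infinitely often, so Eq. (9) forces some $a_t$ with $t>\tau$ to be the zero polynomial. Let $\sigma>\tau$ be the first step at which $m_\sigma$ is the zero polynomial. That is, $\gamma_{c,\sigma}=1$ and no parent acts at $\sigma$.

For $t>\sigma$, we have $a_t=0$. For $\tau<t\le\sigma$, the polynomial $a_t$ is nonzero, and its degree is the number of steps in $(\tau,t)$ at which some parent acts. The nonzero terms of Eq. (9) therefore have distinct degrees. They sum to 1, so there is exactly one, and it has degree 0.

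It follows that each parent acts exactly once in $(\tau,\sigma]$, namely at the first step $p>\tau$ at which any parent acts. Moreover, $p<\sigma$ and
$$\kappa\prod_{\tau<r<p}(1-\gamma_{c,r})=1.\tag{10}$$
Since $k$ was arbitrary, these conclusions hold for every action of $c$.

**Step 5: regularity.** Suppose that $c$ acts in $(\tau,\sigma)$. Let $\tau'$ be its last action there, and let $\tau''\ge\tau$ be the preceding one. Step 4 applied to $\tau'$ or $\tau''$ gives the same $\sigma$. It also gives the same $p$, because the parents act only once in $(\tau,\sigma]$. In particular, $\tau'<p$, and no parent acts at $\tau'$.

- If $c\ne\mathrm{out}$, Eq. (10) for $\tau'$ gives $\gamma_{c,\tau'}=1$. Then $m_{\tau'}=0$, contrary to the choice of $\sigma$.
- If $c=\mathrm{out}$, Eq. (10) for $\tau''$ gives $\gamma_{c,\tau'}=0$, although $c$ acts at $\tau'$.

Hence $\sigma=t_c^{k+1}$. So the parents act together, exactly once, strictly between any two consecutive actions of $c$, and never simultaneously with $c$. By Step 1, they do not act before its first action. This proves A1 on the edges into $c$, and A2 for its parents.

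If $c\ne\mathrm{out}$, Eq. (10) now reads $\gamma_{c,\tau}=1$. If $c=\mathrm{out}$, the equality $\gamma_{c,\sigma}=1$ covers all actions except the first. Let that action have step size $\gamma$. In the run of Step 1, the first action of a parent then changes its weight into $c$ by $\alpha(1-\gamma)$, so $\gamma=1$ by Z1. Thus $c$ is regular. ∎

### A.4 Proof of Theorem 5.2

*Proof.* **Upper bound.** Copy the first input at step 0. In the steps $1,\dots,L-1$, set the layers $L-1,\dots,1$ to their predictions in turn, and copy the label at step $L-1$. At step $L+l$, for $0\le l<L$, let layer $l+1$ update its weights and, if it is hidden, apply Eq. (4) with $\gamma=1$.

By induction on $l$, this step starts with $\varepsilon_l=\delta_l$ and $x_{l+1}=y_{l+1}$, so it makes the BP update. The next input can be copied during step $2L-1$. Repeating the pattern takes $(2L-1)B+1$ steps.

**Lower bound.** Take an exact procedure with $T$ steps, scalar layers, and polynomial $f$. Write $s_i=(u_i,z_i)$. In this proof, superscripts index datapoints, and $x_{l,t}$ is the activity at the start of step $t$.

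The final weights are polynomials in $\alpha$. Comparing the linear coefficients for $\theta_L$ shows that the run with frozen weights satisfies
$$\sum_{t<T}d_{L,t}\,\varepsilon_{L-1,t}\,f(x_{L,t})=\sum_{i=1}^B\delta^i_{L-1}f(u_i),\tag{11}$$
where all $\delta^i$ are taken at the initial weights.

Compute both sides formally. Treat the weights and data as indeterminates. Whenever $f$ or $f'$ is applied to a polynomial $p$, return an indeterminate $A[p]$ or $D[p]$, respectively, using the same one for equal polynomials. By Lemma A.3 below, Eq. (11) is then a polynomial identity. Define the monomials
$$y_L^i=u_i,\quad y_l^i=\theta_{l+1}A[y_{l+1}^i],\qquad \lambda_0^i=z_i,\quad\lambda_l^i=D[y_l^i]\,\theta_l\,\lambda_{l-1}^i.$$
The $y_l^i$ are pairwise distinct. Say that layer $l$ *shows* $i$ at step $t$ if $x_{l,t}=y_l^i$. For $1\le l<L$, Eq. (6) becomes
$$x_{l,t+1}=a\,x_{l,t}+b\,\theta_{l+1}A[x_{l+1,t}]+c\,D[x_{l,t}]\,\theta_l\,\big(x_{l-1,t}-\theta_lA[x_{l,t}]\big).\tag{12}$$
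So each monomial of $x_{l,t}$ either has a factor $D[\cdot]$ or has the form $\theta_{l+1}A[\cdot]$. We need two facts about the last two terms of Eq. (12).

**(F1)** If $y_l^i$ occurs in them, then layer $l+1$ shows $i$ at $t$. Indeed, $y_l^i$ has no factor $D[\cdot]$, so it must come from the second term.

**(F2)** If $\lambda_l^i$ occurs in them, then layer $l$ shows $i$ at $t$, and $\lambda_{l-1}^i$ occurs in $x_{l-1,t}$. Indeed, $\lambda_l^i$ has no factor $A[\cdot]$, so it occurs in $D[x_{l,t}]\theta_lx_{l-1,t}$. Thus $x_{l,t}=y_j^i$ for some $1\le j\le l$, and the form of the monomials of $x_{l,t}$ forces $j=l$.

*The path of each error.* The monomial $\lambda_{L-1}^iA[u_i]$ has coefficient 1 on the right of Eq. (11). Hence there is a step $r_L^i<T$ at which layer $L$ shows $i$ and $\lambda_{L-1}^i$ occurs in $x_{L-1}$.

For $l=L-1,\dots,1$, let $r_l^i$ be the last step before $r_{l+1}^i$ at whose start $\lambda_l^i$ is absent from $x_l$. It exists because the activities start at zero. By (F2), layer $l$ shows $i$ at $r_l^i$, and $\lambda_{l-1}^i$ then occurs in $x_{l-1}$, so the construction continues. Thus $r_1^i<\dots<r_L^i$, and $\lambda_l^i$ occurs in $x_{l,t}$ for all $r_l^i<t\le r_{l+1}^i$.

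*The path of each input.* Put $p_1^i=r_1^i$. Let $p_{l+1}^i$ be the last step before $p_l^i$ at which layer $l+1$ shows $i$; it exists by (F1). Since $x_{L,0}=0$,
$$r_1^i\ge p_L^i+L-1\ge L.\tag{13}$$

*The paths cannot cross.* The steps $r_1^i$ are distinct. Suppose that $r_1^i<r_1^j$. We prove $p_l^j>r_l^i$ for all $l$ by induction, the case $l=1$ being the assumption.

Let it hold for some $l<L$. At step $p_l^j$, we have $x_l=y_l^j$, which does not contain $\lambda_l^i$. Hence $p_l^j>r_{l+1}^i$, and $\lambda_l^i$ disappears from $x_l$ during some step $t$ with $r_{l+1}^i\le t<p_l^j$.

At that step, $x_{l,t}$ contains $\lambda_l^i$, so layer $l$ does not show $i$. By (F2), the step only multiplies the coefficient of $\lambda_l^i$ by $a$, and therefore $a=0$. Consequently, $y_l^j$ must be supplied by the last two terms of Eq. (12) at some step in $[t,p_l^j)$. By (F1), $p_{l+1}^j\ge t\ge r_{l+1}^i$. The two ends cannot be equal, because a layer cannot show both $i$ and $j$. This completes the induction.

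Taking $l=L$ and using Eq. (13),
$$r_1^j\ge p_L^j+L-1\ge r_L^i+L\ge r_1^i+2L-1.$$
So the largest of the $r_1^i$ is at least $L+(B-1)(2L-1)$. For that datapoint,
$$T\ge r_L^i+1\ge r_1^i+L\ge(2L-1)B+1.\qquad∎$$

**Lemma A.3.** *If Eq. (11) holds for all real weights and data and all polynomial $f$, then it holds formally.*

*Proof.* Let $p_1,\dots,p_m$ be the distinct polynomials to which $f$ or $f'$ is applied in computing the two sides. Suppose that the formal difference $R$ of the two sides is nonzero. Choose real values of all indeterminates at which $R\prod_{i<j}(p_i-p_j)\ne0$.

The $p_i$ then take distinct values. Hermite interpolation gives a polynomial $f$ whose value and derivative at each of them are the chosen values of $A[p_i]$ and $D[p_i]$. By induction over the operations, the numerical computation with this $f$ is the evaluation of the formal one. It violates Eq. (11), a contradiction. ∎
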